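\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{\boldsymbol{#1}}

\begin{document}

\title{The Exact Worst-Case Value of Past Samples for Maximizing Reward in Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a renewal system in which each frame begins with a random menu of options, each with a non-negative reward and a duration in $[1,\kappa]$. Menus are i.i.d.\ with an unknown distribution, and the controller decides from the current menu and $W$ past samples. Without time average constraints, we show that the largest fraction of the optimal reward per unit time that can be guaranteed for all distributions is exactly $m/(m+\kappa-1)$, where $m=\min\{W+1,\kappa\}$. Thus $\lceil\kappa\rceil-1$ samples guarantee the fraction $\kappa/(2\kappa-1)$, and no finite number of samples guarantees more. The optimal rule maximizes reward under a time budget. In contrast, Neely's sampling algorithm, which optimizes an empirical ratio, guarantees at most $1/\kappa$ for every $W$. For non-negative, concave, non-decreasing utilities of $M$ rewards, the optimal guarantee is smaller by exactly a factor $M$. We also treat $L$ resource constraints, assuming that skipping and idling are allowed and that one frame uses at most $\kappa$ time units' worth of each resource. We find the limiting guarantee as $\kappa,L\rightarrow\infty$, and show that it first reaches its maximum of $1/2$ at $W\sim\kappa\ln L/(2\ln 2-1)$.
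\end{abstract}

\section{Introduction}

Consider a processor that handles tasks back to back. Each task arrives with a list of processing options, and each option has a reward and a duration. The goal is to earn a large reward per unit time. A slow option may pay well, but it postpones all later tasks. Whether it is worth taking therefore depends on the distribution of those tasks, which the processor must learn.

Neely \cite{neely-renewal} develops a general framework for such problems. His drift-plus-penalty ratio algorithm comes arbitrarily close to optimality when a ratio of expectations can be optimized on each frame. When the distribution is unknown, \cite{neely-renewal} proposes to estimate this ratio from the last $W$ tasks. A simulation there is nearly optimal even for $W=1$, but no guarantee in terms of $W$ is proven. This raises the question of how much \emph{any} method can guarantee by sampling from the past.

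This paper answers the question exactly for independent and identically distributed (i.i.d.) tasks with non-negative rewards, durations in $[1,\kappa]$, and no side constraints. The largest fraction of the optimal reward rate that $W$ samples can guarantee for all distributions is:
\begin{equation}\label{eq:main}
\rho(W)=\min\left\{\frac{W+1}{W+\kappa},\ \frac{\kappa}{2\kappa-1}\right\}
\end{equation}
Each sample helps until there are $\lceil\kappa\rceil-1$ of them, and further samples have no worst-case value. For example, if durations vary by a factor of $2$, then one sample guarantees $2/3$ of the optimum, and so do a million. The second term in (\ref{eq:main}) also bounds every causal algorithm on every finite horizon. Both learning algorithms of \cite{neely-renewal} guarantee at most $1/\kappa$, which is the guarantee available with no samples.

The optimal rule does not estimate the optimal ratio. It gives the tasks in its window a total time budget and maximizes their total reward. We first analyze this rule, and then prove the converse. We next find the tradeoff between the worst-case guarantee and performance on a fixed distribution as $W\rightarrow\infty$, when rewards have no common upper bound. Finally, we treat concave utilities, and then resource constraints in systems that allow skipping and idling.

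Our guarantees are multiplicative and uniform over distributions. The hard distributions depend on the window size or horizon, so there is no conflict with convergence to optimality on a fixed distribution.

Prior work on learning for renewal systems bounds the additive gap. Work in \cite{wei-neely} proves near optimality with probability 1. Work in \cite{neely-fast} obtains a gap of $O(1/\sqrt{R})$ after $R$ frames under second moment bounds, with a matching converse. Adaptive algorithms with the same order of convergence time are in \cite{neely-adaptive}\cite{neely-utility}, and a related time allocation problem is in \cite{boursier}. These upper bounds give no multiplicative guarantee when the optimal rate is small compared with the range of the rewards. The converse in \cite{neely-fast} gives a loss that vanishes with $R$, whereas the loss in (\ref{eq:main}) does not.

The closest multiplicative result is by Faw et al.\ \cite{faw}, for offers that are accepted or rejected and that block a resource for one fixed duration. With a known distribution, their threshold rule earns half the reward of a prophet. They also give regret bounds for unknown distributions. Their rule balances busy and free time, as ours does. Here the menus are arbitrary, the benchmark is causal, and the loss is due only to the unknown distribution.

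Several of our tools come from elsewhere. Solving a linear program on past and current requests, and implementing only the current part, is the method of Kesselheim et al.\ \cite{kesselheim} for online packing. Hiding a rare large value from a finite sample goes back to Bahadur and Savage \cite{bahadur}. Correa et al.\ \cite{correa} combine such a value with widely separated scales and Ramsey's theorem to bound prophet inequalities from samples. Our Lemma \ref{lem:record} uses their type of instance, with an averaging argument in place of Ramsey's theorem. A logarithmic dependence on the number of resources is known for online packing \cite{agrawal}\cite{kesselheim}\cite{faw-samples}. Theorem \ref{thm:constraints} finds the leading constant and the full limiting curve for the renewal problem.

\section{Renewal System Model}\label{sec:model}

The system operates over frames $r\in\{0,1,2,\ldots\}$. At the start of frame $r$ the controller observes a \emph{menu} $\eta[r]$, which is a finite non-empty list of options $(x,T)$. It selects an option $(x[r],T[r])$, earns the reward $x[r]$, and begins the next frame $T[r]$ time units later. The menus are i.i.d.\ with a distribution $P$, which we call the \emph{system}. This is the model with initial information of \cite[Section V-C]{neely-renewal}, with penalty $y_0=-x$.

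\subsection{Boundedness Assumptions}

Fix a real number $\kappa>1$, known to the controller, and define $d=\kappa-1$. Every option satisfies:
\[ x\geq 0,\qquad 1\leq T\leq\kappa \]
We assume the largest reward on the menu has finite expectation. Let $t(\eta)$ be the shortest duration on menu $\eta$, and let $\overline{t}=\E{t(\eta)}$.

A system is \emph{elementary} if it has finitely many menus, all rewards lie in $[0,1]$, and each menu consists of $(0,1)$ and one other option. The main converse uses only elementary systems.

\subsection{Optimization Objective}

An \emph{i.i.d.\ algorithm} selects its option by a fixed randomized function of the current menu. Define $\theta^*$ as the supremum of $\E{x}/\E{T}$ over i.i.d.\ algorithms. The current menu is independent of the past, so every causal algorithm satisfies $\E{x[r]}\leq\theta^*\E{T[r]}$ on every frame. Hence $\theta^*$ is the optimal reward per unit time when $P$ is known. We exclude the trivial systems with $\theta^*=0$.

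\begin{defn}
A \emph{$W$-sample rule} is a measurable randomized map that observes a current menu $\eta_0$ and samples $\eta_1,\ldots,\eta_W$, and selects an option $(x,T)$ from $\eta_0$. Its \emph{efficiency} on $P$ is $\E{x}/(\theta^*\E{T})$, where the $W+1$ menus are i.i.d.\ with distribution $P$. Its \emph{guarantee} is the infimum of its efficiency over all systems. The supremum of the guarantee over $W$-sample rules is denoted $\rho(W)$.
\end{defn}

We write $n=W+1$. If a rule is run on a sliding window, then $(x[r],T[r])$ is stationary and $W$-dependent for $r\geq W$. Its reward per unit time thus converges to $\E{x}/\E{T}$ with probability 1.

\subsection{Algorithms that Use the Entire Past}

The efficiency of a causal algorithm over the first $R$ frames is:
\[ \frac{\sum_{r=0}^{R-1}\E{x[r]}}{\theta^*\sum_{r=0}^{R-1}\E{T[r]}} \]
Let $\sigma(R)$ be the best guarantee among causal algorithms that know $R$ but not $P$. The decision on frame $r$ is an $r$-sample rule. Selecting $r$ uniformly from $\{0,\ldots,R-1\}$ gives a single $(R-1)$-sample rule with the same efficiency on every system. Therefore:
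\begin{equation}\label{eq:reduction}
\sigma(R)\leq\rho(R-1)
\end{equation}

\section{Optimizing Time Averages with $W$ Samples}

Define $m=\min\{n,\kappa\}$. The following inequality is the main step of the analysis. In it, $t_i$ represents the time that task $i$ must take, and $U_i$ represents extra time that we would like to give it.

\begin{lem}\label{lem:budget} (Budget Inequality)
Let $(t_i,U_i)$ for $i\in\{0,\ldots,n-1\}$ be i.i.d., with $t_i\geq1$, $U_i\geq0$, $t_i+U_i\leq\kappa$, and with mean $(\overline{t},\overline{U})$. Then:
\begin{equation}\label{eq:budget}
\E{\min\left[\frac{d}{m}\sum_i t_i,\ \sum_i U_i\right]}\geq\frac{n\,\overline{t}\,\overline{U}}{\overline{t}+\overline{U}}
\end{equation}
\end{lem}

\begin{proof}
Assume $\overline{U}>0$, as otherwise the result is trivial. Each pair lies in the triangle with vertices $(1,0)$, $(1,d)$, $(\kappa,0)$. Independently replace each pair by a random vertex whose conditional mean is that pair. The minimum in (\ref{eq:budget}) is concave, so by Jensen's inequality this cannot increase the left-hand side. The right-hand side is unchanged.

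We may thus assume each pair equals $(1,d)$ with probability $q>0$, equals $(\kappa,0)$ with probability $p$, and equals $(1,0)$ otherwise. Let $N_1$ and $N_2$ count the first two types, and define:
\[ S=N_1+N_2,\qquad s=p+q,\qquad k=n/m,\qquad b=d/m \]
Note that $k\geq1$ and $b\geq(m-1)/m=1-k/n$. The minimum in (\ref{eq:budget}) equals $d\min[k+bN_2,N_1]$, while $\overline{t}=1+dp$ and $\overline{U}=dq$. Since $\E{N_1}=nq$, inequality (\ref{eq:budget}) is equivalent to:
\begin{equation}\label{eq:overflow}
\E{(N_1-k-bN_2)^+}\leq\frac{ndq^2}{1+ds}
\end{equation}

The quantity inside this expectation is zero if $S\leq k$. If $S>k$, then $S\geq2$ and:
\begin{align*}
(S-k)\frac{N_1(N_1-1)}{S(S-1)}&\geq(S-k)\left(1-\frac{2N_2}{S}\right)\\
&=N_1-k-\left(1-\frac{2k}{S}\right)N_2\ \geq\ N_1-k-bN_2
\end{align*}
The first inequality is a union bound for two draws without replacement, and the second uses $S\leq n$. The leftmost expression is also non-negative. Given $S$, the count $N_1$ is binomial with parameters $(S,q/s)$, so $\E{N_1(N_1-1)|S}=S(S-1)(q/s)^2$. Hence:
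\begin{equation}\label{eq:thin}
\E{(N_1-k-bN_2)^+}\leq(q/s)^2\,\E{(S-k)^+}
\end{equation}

If $n=1$ the right-hand side is zero. Otherwise, let $S'$ be binomial with parameters $(n-1,s)$. The convex function $\max[1,(1+z)/k]$ equals $1$ at $z=0$ and equals $m$ at $z=n-1$. Bounding it by its chord gives:
\[ \E{\max[1,(1+S')/k]}\leq1+(m-1)s\leq1+ds \]
Using the binomial identity $\E{Sf(S)}=ns\,\E{f(1+S')}$, and then Jensen's inequality, yields:
\[ \E{\min[S,k]}=ns\,\E{\frac{1}{\max[1,(1+S')/k]}}\geq\frac{ns}{1+ds} \]
Thus $\E{(S-k)^+}\leq nds^2/(1+ds)$. Substituting this into (\ref{eq:thin}) proves (\ref{eq:overflow}).
\end{proof}

\subsection{The Time Budget Algorithm}

The algorithm has a parameter $b\geq0$. On each frame it takes the current menu $\eta_0$ and the samples $\eta_1,\ldots,\eta_W$, and performs the following:
\begin{itemize}
\item (Planning) Choose points $(x_i,T_i)$ in the convex hull of $\eta_i$, for $i\in\{0,\ldots,W\}$, to solve:
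\begin{eqnarray}
\mbox{Maximize:}&&\textstyle\sum_i x_i \label{eq:lp1}\\
\mbox{Subject to:}&&\textstyle\sum_i T_i\leq(1+b)\sum_i t(\eta_i)\label{eq:lp2}
\end{eqnarray}
To treat ties symmetrically, shuffle the $n$ menus uniformly and then apply a fixed measurable tie-breaking rule.
\item (Option Selection) Select a random option of $\eta_0$ whose mean is $(x_0,T_0)$.
\end{itemize}

Let $val$ be the optimal value of (\ref{eq:lp1})-(\ref{eq:lp2}). The $n$ planned points are identically distributed, and so the selected option satisfies:
\begin{equation}\label{eq:symmetry}
\E{x}=\E{val}/n,\qquad\E{T}\leq(1+b)\overline{t}
\end{equation}

By linear programming duality, all planned points maximize $x-\lambda T$ for a common price $\lambda\geq0$. The decision therefore has the same form as in \cite{neely-renewal}, but the price is set by a time budget. For example, suppose $b=d/n$ and all menus have the form $\{(0,1),(v,\kappa)\}$, with distinct values $v$. Then the long option is taken precisely when the current $v$ is the largest in the window.

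\begin{thm}\label{thm:alg} (Algorithm Performance)
Under the assumptions of Section \ref{sec:model}, the time budget algorithm with $b=d/m$ satisfies on every system:
\begin{equation}\label{eq:performance}
\E{x}\geq\theta^*\overline{t},\qquad\E{T}\leq(1+d/m)\overline{t}
\end{equation}
Hence its guarantee is at least $m/(m+\kappa-1)$.
\end{thm}

The algorithm needs no information about the scale of the rewards. Further, (\ref{eq:performance}) holds on any frame whose window is i.i.d., and so it is restored $W$ frames after a change in the distribution.

\begin{proof}
The second bound is in (\ref{eq:symmetry}). For the first, apply any i.i.d.\ algorithm independently to the $n$ menus. Write its choices as $(X_i,t_i+U_i)$, where $t_i=t(\eta_i)$, and let $B=(d/m)\sum_it_i$.

Consider plans that use this choice with probability $f_i$, and a shortest option otherwise. Such a plan is feasible if $\sum_if_iU_i\leq B$, and it earns at least $\sum_if_iX_i$. Set $f_i=1$ whenever $U_i=0$. Give the budget $B$ to the other menus in decreasing order of $X_i/U_i$. With $U_i(\lambda)=U_i1_{\{X_i>\lambda U_i\}}$, this ensures for all $\lambda\geq0$ that:
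\[ \sum_if_iU_i(\lambda)=\min\Big[B,\ \sum_iU_i(\lambda)\Big] \]
Since $\int_0^\infty U_i(\lambda)\,d\lambda=X_i1_{\{U_i>0\}}$, integration gives:
\[ val\geq\sum_iX_i1_{\{U_i=0\}}+\int_0^\infty\min\Big[B,\ \sum_iU_i(\lambda)\Big]d\lambda \]
Apply Lemma \ref{lem:budget} to the pairs $(t_i,U_i(\lambda))$. Because $U_0(\lambda)\leq U_0$, the integrand has expectation at least $n\overline{t}\,\E{U_0(\lambda)}/(\overline{t}+\E{U_0})$. Therefore:
\[ \E{val}\geq n\overline{t}\,\frac{\E{X_0}}{\overline{t}+\E{U_0}} \]
The last fraction is the reward rate of the i.i.d.\ algorithm. Taking the supremum over these algorithms and using (\ref{eq:symmetry}) completes the proof.
\end{proof}

\section{Limits on All Learning Algorithms}

Define the menu $A(v)=\{(0,1),(v,\kappa)\}$ for $v>0$. We say that a rule \emph{accepts} $A(v)$ when it takes the long option. The two terms of (\ref{eq:main}) come from two obstacles. The first is that time spent on visible rewards might be better spent waiting for a reward that no sample has shown.

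\begin{lem}\label{lem:hidden} (Hidden Reward)
Fix a $W$-sample rule. Let $\alpha(v)$ be its efficiency on the system whose only menu is $A(v)$. For $z>0$ and $0<\delta<1$, consider the system that shows $\{(0,1),(z,1)\}$ with probability $\delta$, and $A(v)$ otherwise. The efficiency of the rule on this system is at most:
\begin{equation}\label{eq:hidden}
\frac{1+v/(\delta z)}{(1-\delta)^n}\left(1-\frac{d}{\kappa}\alpha(v)\right)
\end{equation}
\end{lem}

\begin{proof}
Let $p$ be the acceptance probability when all $n$ menus are $A(v)$. The one-menu system has $\theta^*=v/\kappa$, so $\alpha(v)=\kappa p/(1+dp)$. This gives $1/(1+dp)=1-d\alpha(v)/\kappa$. On the second system, collecting $z$ and always rejecting $A(v)$ shows that $\theta^*\geq\delta z$. There the rule has $\E{x}\leq\delta z+v$ and $\E{T}\geq(1-\delta)^n(1+dp)$. These bounds give (\ref{eq:hidden}).
\end{proof}

The second obstacle concerns a reward that exceeds all samples. It may be a rare event that carries almost all of the value, or it may be an ordinary record, which occurs on about one frame in $n$. We state the result for several rules at once, so that it also applies to finite horizons.

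\begin{lem}\label{lem:record} (Records)
Consider $R$ rules, where rule $r\in\{1,\ldots,R\}$ observes $n_r$ menus including the current one, and selects $(x_r,T_r)$. Suppose $g\geq0$ satisfies $\sum_r\E{x_r}\geq g\theta^*\sum_r\E{T_r}$ on every elementary system. Then:
\begin{equation}\label{eq:record}
g\leq\max_{\bv{a}\in[0,1]^R}\frac{\sum_ra_r}{R+d\sum_ra_r/n_r}
\end{equation}
\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{The Exact Guarantee}

Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

\begin{thm}\label{thm:exact} (Optimal Guarantee)
Under the assumptions of Section \ref{sec:model}:

a) For every integer $W\geq0$, the value $\rho(W)$ is given by (\ref{eq:main}), and it is attained by the time budget algorithm.

b) For every integer $R$ with $1\leq R\leq\kappa$:
\[ \sigma(R)=\max_{j\in\{1,\ldots,R\}}\frac{j}{R+(\kappa-1)(H_R-H_{R-j})} \]

c) For every integer $R>\kappa$:
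\[ \left(1-\frac{\kappa}{R}\right)\frac{\kappa}{2\kappa-1}\leq\sigma(R)\leq\frac{\kappa}{2\kappa-1} \]
All of the upper bounds hold even if the guarantee is required only on elementary systems.
\end{thm}

\begin{proof}
To prove (a), suppose a rule has efficiency at least $g$ on all elementary systems. Lemma \ref{lem:record} with $R=1$ gives $g\leq n/(n+d)$. Next, use Lemma \ref{lem:hidden} with $z=1$ and $v=\delta^2$. Both systems in that lemma are then elementary, so:
\[ g\leq(1+\delta)(1-\delta)^{-n}(1-dg/\kappa) \]
Taking $\delta\rightarrow0$ gives $g\leq\kappa/(\kappa+d)$. The smaller of these two bounds is $m/(m+d)$, which is attained in Theorem \ref{thm:alg}.

To prove (b), use Lemma \ref{lem:record} with $n_r=r$. The ratio in (\ref{eq:record}) is maximized at a vertex of the cube. Among vertices with $j$ ones, the best has them in the last $j$ positions, which gives the upper bound. To attain it, use a shortest option on the first $R-j$ frames. On each later frame, use the algorithm of Theorem \ref{thm:alg} with all menus seen so far. By (\ref{eq:performance}), the total expected reward is at least $j\theta^*\overline{t}$, and the total expected time is at most $\overline{t}[R+d(H_R-H_{R-j})]$.

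The upper bound in (c) follows from (a) and (\ref{eq:reduction}). For the lower bound, use a shortest option on the first $\lceil\kappa\rceil-1$ frames, and then apply Theorem \ref{thm:alg} with $W=\lceil\kappa\rceil-1$.
\end{proof}

\subsection{The Cost of Optimizing the Empirical Ratio}

Without constraints, both learning algorithms of \cite{neely-renewal} select an option that maximizes $x-\theta T$. In the \emph{bisection algorithm}, $\theta$ is the optimal ratio for the empirical distribution of $W\geq1$ samples, which we take to be computed exactly. In the \emph{time averaging algorithm}, $\theta$ starts at $0$ and then equals the reward per unit time earned so far.

\begin{thm}\label{thm:tradeoff} (Worst-Case Versus Fixed-System Performance)
Under the assumptions of Section \ref{sec:model}:

a) The bisection algorithm for any $W\geq1$, and the time averaging algorithm over any horizon $R$, have guarantee at most $1/\kappa$. This holds even on elementary systems.

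b) A $W$-sample rule with guarantee at least $g$ over all systems has $\alpha(v)\leq(1-g)\kappa/(\kappa-1)$ for every $v>0$.

c) For each $g\in[1/\kappa,\kappa/(2\kappa-1)]$, there are $W$-sample rules with guarantee at least $g-o(1)$ as $W\rightarrow\infty$, whose efficiency on each fixed system has limit inferior at least $(1-g)\kappa/(\kappa-1)$.
\end{thm}

Thus, any sequence of rules that converges to optimality on every system has a limiting guarantee of at most $1/\kappa$. Unlike Theorem \ref{thm:exact}, part (b) uses systems with arbitrarily large rewards.

\begin{proof}
When the only menu is $A(v)$, both algorithms use $\theta\in\{0,v/\kappa\}$ and always accept. Viewing the second algorithm as a single rule, as in (\ref{eq:reduction}), both have $\alpha(v)=1$ for all $v$. Part (a) follows from (\ref{eq:hidden}) with $z=1$, $v=\delta^2$, and $\delta\rightarrow0$. Part (b) follows from (\ref{eq:hidden}) with $v$ fixed, $z=\delta^{-2}$, and $\delta\rightarrow0$. Part (c) is proven in Appendix B.
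\end{proof}

\section{Utility Optimization}

Suppose now that each option has a vector $\bv{x}\in[0,\infty)^M$ of rewards, and that each coordinate satisfies the assumptions of Section \ref{sec:model}. The goal is to maximize $\phi(\E{\bv{x}}/\E{T})$, where $\phi$ is non-negative, concave, and entrywise non-decreasing. Let $util^{opt}$ be the supremum of this quantity over i.i.d.\ algorithms.

\begin{thm}\label{thm:utility} (Optimal Utility Guarantee)
Fix integers $W\geq0$ and $M\geq1$. With no time average constraints:

a) One $W$-sample rule achieves utility at least $(\rho(W)/M)\,util^{opt}$ for all systems and all such functions $\phi$.

b) For $\phi(\bv{\gamma})=\min_j\gamma_j$, no $W$-sample rule guarantees a fraction of $util^{opt}$ larger than $\rho(W)/M$.
\end{thm}

\begin{proof}
Let $\theta_j^*$ be the optimal rate for reward $j$ alone. Choose $j$ uniformly, and run the algorithm of Theorem \ref{thm:alg} for that reward. By (\ref{eq:performance}), every $j$ satisfies $\E{x_j}/\E{T}\geq c\theta_j^*$, where $c=\rho(W)/M$. The properties of $\phi$ give $\phi(c\bv{\theta}^*)\geq c\phi(\bv{\theta}^*)\geq c\,util^{opt}$. This proves (a).

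For (b), suppose a rule guarantees the fraction $g$, and fix $0<\delta<1$. Take any elementary scalar system, with optimal rate $\theta^*$. Lift its menus by replacing each option $(x,T)$ with the $M$ options $(\delta x\bv{e}_j,T)$, where $\bv{e}_j$ is the $j$th unit vector. On the lifted system, let the rule have mean rewards $\delta\overline{x}_j$ and mean duration $\overline{T}$. Running the rule on lifted menus defines a scalar rule with rate $\sum_j\overline{x}_j/\overline{T}$.

Fix $j$, and modify the lifted system as follows. With probability $\delta$, show a menu with one option, which has duration $1$, reward $0$ in coordinate $j$, and reward $1$ in all other coordinates. Those coordinates then have mean at least $\delta$, while coordinate $j$ has mean at most $\delta$. Devoting every lifted menu to coordinate $j$ shows that $util^{opt}\geq(1-\delta)\delta\theta^*$.

The largest scalar reward on a menu has mean at most $\kappa\theta^*$, and the new menu appears among the samples with probability at most $n\delta$. So on the modified system the rule earns at most $\delta(\overline{x}_j+n\delta\kappa\theta^*)$ in coordinate $j$. Its mean duration is at least $(1-\delta)^n\overline{T}$. Since $\overline{T}\geq1$, the guarantee implies:
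\[ \overline{x}_j/\overline{T}\geq\left[g(1-\delta)^{n+1}-n\delta\kappa\right]\theta^* \]
Summing over $j$ and applying Theorem \ref{thm:exact}(a) to the scalar rule gives $M[g(1-\delta)^{n+1}-n\delta\kappa]\leq\rho(W)$. Taking $\delta\rightarrow0$ proves (b).
\end{proof}

\section{Time Average Constraints}\label{sec:constraints}

We return to a single reward, and let each option also use amounts $y_1,\ldots,y_L$ of $L$ resources. Units are chosen so that the constraints are $\E{y_l}/\E{T}\leq1$. We make three further assumptions:
\begin{itemize}
\item (Bounded Use) Every option has $0\leq y_l\leq\kappa$ for all $l$.
\item (Skipping) Every menu has an option with duration $1$, no reward, and no resource use.
\item (Idling) The controller may append idle time to a frame, as in the task processing example of \cite{neely-renewal}.
\end{itemize}

Suppose an i.i.d.\ algorithm has means $(\overline{X},\overline{T},\overline{Y}_1,\ldots,\overline{Y}_L)$ before idling. The shortest mean frame that makes it feasible is $\tau=\max[\overline{T},\overline{Y}_1,\ldots,\overline{Y}_L]$. The optimal rate is therefore $\theta^*=\sup\overline{X}/\tau$. Define the efficiency of a rule as:
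\[ \frac{\E{x}}{\theta^*\max[\E{T},\E{y_1},\ldots,\E{y_L}]} \]
This is the usual efficiency if the rule meets the constraints. Otherwise, it charges the rule for the idle time needed to meet them. Let $\rho_L(W)$ be the best guarantee of a $W$-sample rule over these systems.

Define $h(s)=s\ln s-s+1$. For $u\geq0$, let $\psi(u)$ be the solution of $h(\psi)=u$ with $\psi\geq1$.

\begin{thm}\label{thm:constraints} (Sample Threshold with Constraints)
Under the above assumptions, consider any sequence of parameters with $\kappa\rightarrow\infty$, $L\rightarrow\infty$, and $(\kappa\ln L)/W\rightarrow u\in[0,\infty)$. Then:
\[ \rho_L(W)\rightarrow\frac{1}{\max\{2,\psi(u)\}} \]
The limit is attained by rules that meet all constraints on every system.
\end{thm}

The limit equals $1/2$ precisely when $u\leq h(2)=2\ln2-1$. The saturation point thus moves from about $\kappa$ samples to about $2.59\,\kappa\ln L$ samples. By the argument for (\ref{eq:reduction}), the converse also applies to every causal algorithm over $W+1$ frames, including those that use virtual queues.

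\begin{proof}
The converse is in Appendix C. Achievability uses a scaling argument of the type in \cite{kesselheim}. Run the time budget algorithm with (\ref{eq:lp2}) replaced by:
\[ \textstyle\sum_iT_i\leq2n,\qquad\sum_iy_{l,i}\leq2n\quad\forall l\in\{1,\ldots,L\} \]
Append the idle time $2-\frac1n\sum_iT_i$. By symmetry, the mean frame size is $2$ and $\E{y_l}\leq2$, so the constraints are met.

Fix $s>\max\{2,\psi(u)\}$. Apply any i.i.d.\ algorithm to the $n$ menus, write its choices as $(X_i,1+U_i,Y_{1,i},\ldots,Y_{L,i})$, and define $\tau\geq1$ as above. Let $\mathcal{G}$ be the event that:
\[ \textstyle\sum_iU_i\leq sn\tau/2+\kappa,\qquad\sum_iY_{l,i}\leq sn\tau+\kappa\quad\forall l \]
On $\mathcal{G}$, it is feasible to use each choice with probability $f=2/[\tau(s+2\kappa/n)]\leq1$ and to skip otherwise.

The Chernoff bound states that a sum of independent $[0,\kappa]$-valued variables with total mean at most $\mu$ exceeds $a\mu$ with probability at most $e^{-\mu h(a)/\kappa}$, for $a\geq1$. Condition on any one choice, and apply this to the other $W$ choices with $\mu=W\tau$. The conditional probability that $\mathcal{G}$ fails is at most:
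\[ \epsilon=e^{-Wh(s/2)/\kappa}+Le^{-Wh(s)/\kappa} \]
Hence $\E{x}\geq\frac{f}{n}\E{1_{\mathcal{G}}\sum_iX_i}\geq(1-\epsilon)f\overline{X}$. Dividing by the mean frame size shows that the guarantee is at least $(1-\epsilon)/(s+2\kappa/n)$. Since $W/\kappa\rightarrow\infty$ and $h(s)>u$, this converges to $1/s$. Now let $s$ decrease to $\max\{2,\psi(u)\}$.
\end{proof}

\section{Conclusion}

We have determined what sampling from the past can guarantee in unconstrained renewal systems with non-negative rewards and durations in $[1,\kappa]$. A time budget rule is optimal in the worst case for every window size, and its guarantee stops growing at $\lceil\kappa\rceil-1$ samples. Optimizing the empirical ratio is worse in this sense by a factor of at least $\kappa^2/(2\kappa-1)$ at such window sizes. With resource constraints, our result is asymptotic and assumes skipping and idling. Exact values for a fixed number of constraints, and for horizons $R>\kappa$, remain open.

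\section*{Appendix A --- Proof of Lemma \ref{lem:record}}

Let $n=\max_rn_r$. Fix an integer $J\geq1$ and $0<\epsilon<1$. Define $v_j=\epsilon^{2(J+1-j)}$ for $j\in\{1,\ldots,J+1\}$, so that $v_j=\epsilon^2v_{j+1}$ and $v_{J+1}=1$. For $j\leq J$, let $P_j$ be uniform on $A(v_1),\ldots,A(v_j)$. Define two acceptance probabilities for rule $r$:
\begin{itemize}
\item $p_{j,r}$ applies when all menus are drawn from $P_j$.
\item $a_{j,r}$ applies when the current menu is $A(v_{j+1})$ and the samples are drawn from $P_j$.
\end{itemize}

We first show that a good guarantee forces $a_{j,r}$ to be large. Consider the elementary system that shows $A(v_{j+1})$ with probability $\epsilon$, and otherwise draws from $P_j$. Accepting only $A(v_{j+1})$ shows that $\theta^*\geq\epsilon v_{j+1}/(1+d\epsilon)$. On this system:
\begin{align*}
\E{x_r}&\leq v_j+\epsilon v_{j+1}(a_{j,r}+n\epsilon)=\epsilon v_{j+1}[a_{j,r}+(n+1)\epsilon]\\
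\E{T_r}&\geq(1-\epsilon)^n(1+dp_{j,r})
\end{align*}
With $g_\epsilon=g(1-\epsilon)^n/(1+d\epsilon)$, the hypothesis gives for all $j\leq J$:
\begin{equation}\label{eq:a1}
\sum_ra_{j,r}+R(n+1)\epsilon\geq g_\epsilon\Big(R+d\sum_rp_{j,r}\Big)
\end{equation}

We next show that large values of $a_{j,r}$ force frequent acceptance. Fix $r$ and write $\nu=n_r$. Under $P_j$, and for $1\leq i<j$, consider the event that the current menu is $A(v_{i+1})$ and all samples have index at most $i$. It has probability $i^{\nu-1}/j^\nu$, and given this event the samples are i.i.d.\ from $P_i$. These events are disjoint, so:
\[ p_{j,r}\geq j^{-\nu}\sum_{i=1}^{j-1}i^{\nu-1}a_{i,r} \]
Divide by $j$ and sum over $j$. Using $\sum_{j=i+1}^Jj^{-\nu-1}\geq\int_{i+1}^{J+1}z^{-\nu-1}dz$ yields:
\begin{equation}\label{eq:a2}
\sum_{j=1}^J\frac{p_{j,r}}{j}\geq\frac1\nu\sum_{i=1}^Ja_{i,r}\left[\frac{i^{\nu-1}}{(i+1)^\nu}-\frac{i^{\nu-1}}{(J+1)^\nu}\right]\geq\frac1\nu\sum_{i=1}^J\frac{a_{i,r}}{i}-2
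\end{equation}
The last step uses $0\leq a_{i,r}\leq1$ together with:
\[ \frac{i^{\nu-1}}{(i+1)^\nu}\geq\frac1i-\frac{\nu}{i(i+1)},\qquad\sum_{i=1}^J\frac{1}{i(i+1)}\leq1,\qquad\sum_{i=1}^J\frac{i^{\nu-1}}{(J+1)^\nu}\leq1 \]

Define $a_r=H_J^{-1}\sum_{j=1}^Ja_{j,r}/j\in[0,1]$. Averaging (\ref{eq:a1}) with weights $1/(jH_J)$ and substituting (\ref{eq:a2}) gives:
\[ \sum_ra_r+R(n+1)\epsilon\geq g_\epsilon\Big(R+d\sum_r\frac{a_r}{n_r}-\frac{2dR}{H_J}\Big) \]
Take $J\rightarrow\infty$ and $\epsilon\rightarrow0$ along a sequence on which $(a_1,\ldots,a_R)$ converges. This proves (\ref{eq:record}). \qed

\section*{Appendix B --- Proof of Theorem \ref{thm:tradeoff}(c)}

Let $b=1/g-1$, so that $d/\kappa\leq b\leq d$. Define $G(\lambda)=\E{\max_{(x,T)\in\eta}(x-\lambda T)}$. This is the maximum of $\E{x}-\lambda\E{T}$ over i.i.d.\ algorithms. Because $1\leq T\leq\kappa$, we have $G(\theta^*)=0$, and $G$ decreases at rate at least $1$.

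Let $\tau(\lambda)$ be the mean duration of a longest option that maximizes $x-\lambda T$. Menus are finite, so $\tau$ is non-increasing and left-continuous. Define $\beta(\lambda)=\tau(\lambda)/\overline{t}-1\in[0,d]$ and $\beta^*=\beta(\theta^*)$. Write the option selected in this way at $\lambda=\theta^*$ as $(X,t(\eta)+U)$. Then:
\[ \E{U}=\beta^*\overline{t},\qquad\E{X}=\theta^*(1+\beta^*)\overline{t} \]

Split the samples into three batches of size $w=\lfloor W/3\rfloor$, and let $\delta=w^{-1/8}$. The rule is:
\begin{itemize}
\item (Price Estimate) Let $\tilde\theta$ be the root in $\lambda$ of the first batch's average of $\max_{(x,T)\in\eta}(\min[x,1/\delta]-\lambda T)$. Set $\hat\theta=(\tilde\theta-\delta)^+$.
\item (Budget Estimate) Compute $\hat\beta$ by replacing the two expectations in $\beta(\hat\theta)$ with averages over the second batch. Set $\hat b=\min[b,\hat\beta+\delta]+\delta$.
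\item (Option Selection) Run the time budget algorithm with parameter $\hat b$ on the current menu and the third batch.
\end{itemize}
All $o(1)$ terms below are uniform over systems.

We have $\tilde\theta\leq1/\delta$. So if $\hat\theta>\theta^*$, then $\theta^*+\delta<1/\delta$, and the first average is positive at $\lambda=\theta^*+\delta$. Its terms there have magnitude at most $\kappa/\delta$ and mean at most $G(\theta^*+\delta)\leq-\delta$. By Chebyshev's inequality, this has probability at most $\kappa^2/(w\delta^4)=o(1)$. The same inequality gives $|\hat\beta-\beta(\hat\theta)|\leq\delta$ with probability $1-o(1)$. Let $f=\min[1,b/\beta^*]$, with $f=1$ if $\beta^*=0$. Since $\beta$ is non-increasing, with probability $1-o(1)$ we have:
\begin{equation}\label{eq:b1}
\hat b\geq\min[b,\beta^*]+\delta=f\beta^*+\delta
\end{equation}

Condition on a value of $\hat b$ that satisfies (\ref{eq:b1}). On the $w+1$ menus of the last step, consider the plan that uses $(X_i,t_i+U_i)$ with probability $f$, and a shortest option otherwise. It is feasible when $\sum_i(fU_i-\hat bt_i)\leq0$. These terms are independent, bounded in terms of $\kappa$, and have mean at most $-\delta$. By Chebyshev's inequality, the plan is feasible with probability $1-o(1)$, even given any one menu. Thus $\E{x}\geq(1-o(1))f\E{X}$ by (\ref{eq:symmetry}), and the efficiency is at least:
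\begin{equation}\label{eq:b2}
(1-o(1))\frac{f(1+\beta^*)}{1+\mathbb{E}\{\hat b\}}
\end{equation}
If $f<1$, then $f(1+\beta^*)=b(1+1/\beta^*)\geq b\kappa/d\geq1$. Hence the numerator is always at least $1$. Since $\hat b\leq b+\delta$, the guarantee is at least $g-o(1)$.

Now fix a system. For $\lambda<\theta^*$ we have $G(\lambda)>0$. This remains true when rewards are truncated at a sufficiently large constant. The law of large numbers then shows that $\tilde\theta>\lambda$ with probability tending to $1$. So $\hat\theta\rightarrow\theta^*$ in probability, and $\hat\theta\leq\theta^*$ with probability tending to $1$. Left-continuity and bounded convergence give $\mathbb{E}\{\hat b\}\rightarrow\min[b,\beta^*]$. If $\beta^*\leq b$, the limit of (\ref{eq:b2}) is $1$. Otherwise it is at least $b\kappa/[d(1+b)]=(1-g)\kappa/d$. \qed

\section*{Appendix C --- Converse for Theorem \ref{thm:constraints}}

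Elementary systems with no resource use satisfy the assumptions of Section \ref{sec:constraints}, and idling cannot help on them. Theorem \ref{thm:exact} therefore gives $\limsup\rho_L(W)\leq1/2$. It remains to prove the bound $1/\psi(u)$ when $u>0$. We hide one overloaded resource among the $L$ resources.

Fix $1<s<\psi(u)$. For $K>s$, define:
\[ h_K(s)=s\ln s+(K-s)\ln\frac{K-s}{K-1} \]
This converges to $h(s)<u$ as $K\rightarrow\infty$. Fix $K$ large enough that $0<h_K(s)<u$, and assume $\kappa\geq K$.

For $j\in\{1,\ldots,L\}$, define the system $P_j$ as follows. With probability $1-K/\kappa$, the menu contains only the skip option. Otherwise it also contains an \emph{offer}, with $x=1$, $T=1$, and $y_l=\kappa I_l$. The indicators $I_l$ are independent. They have mean $1/K$ for $l\neq j$, and mean $s/K$ for $l=j$. Accepting exactly the offers with $I_j=0$ is feasible without idling, so $\theta^*\geq(K-s)/\kappa$.

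Consider a rule with guarantee $g$. Under $P_j$, let $p_j$ be its acceptance probability given a current offer. Let $p_j'$ be its acceptance probability given a current offer with $I_j=1$. Then $\E{x}=Kp_j/\kappa$ and $\E{y_j}=sp_j'$, and so $p_j\geq g(1-s/K)\max[1,sp_j']$. Writing $\overline{p}$ and $\overline{p}'$ for averages over $j$, we obtain:
\begin{equation}\label{eq:c1}
\overline{p}\geq g(1-s/K)\max[1,s\overline{p}']
\end{equation}

We claim that $\overline{p}-\overline{p}'\rightarrow0$, uniformly over rules. The proof uses a truncated second moment, as in channel resolvability \cite{han-verdu}. Let $Q$ be the distribution of the $n$ menus, given a current offer, when all indicators have mean $1/K$. Define $a(1)=s$ and $a(0)=(K-s)/(K-1)$. Let $D_j$ be the product of $a(I_j)$ over the offers in the $W$ samples, and let $I_{0,j}$ be the $j$th indicator of the current offer. The conditional distributions that define $p_j$ and $p_j'$ have the following densities with respect to $Q$:
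\[ a(I_{0,j})D_j\qquad\mbox{and}\qquad KI_{0,j}D_j \]

Let $\Lambda_j$ denote either of these two families. In both cases $\Lambda_j\leq KD_j$. Under $Q$, given which samples contain offers, $\Lambda_1,\ldots,\Lambda_L$ are i.i.d.\ with mean $1$. For $\gamma>0$, the variable $\Lambda_j1_{\{\Lambda_j\leq\gamma\}}$ has conditional variance at most $\gamma$. Treating this part and the remainder separately gives:
\begin{align}
\mathbb{E}_Q\Big|\frac1L\sum_j\Lambda_j-1\Big|&\leq\sqrt{\gamma/L}+2\,\mathbb{E}_Q\{\Lambda_11_{\{\Lambda_1>\gamma\}}\}\nonumber\\
&\leq\sqrt{\gamma/L}+2\Pr[KD_1>\gamma]\label{eq:c2}
\end{align}
In the last probability, the samples are i.i.d.\ from $P_1$. Then $\ln D_1$ is a sum of $W$ i.i.d.\ terms with mean $h_K(s)/\kappa$ and second moment at most $C/\kappa$, where $C$ depends only on $K$ and $s$. Since $W/(\kappa\ln L)\rightarrow1/u$, Chebyshev's inequality shows that $(\ln D_1)/\ln L\rightarrow h_K(s)/u$ in probability.

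Choose $\gamma=L^c$ with $h_K(s)/u<c<1$. Both terms in (\ref{eq:c2}) then vanish. Hence $\overline{p}$ and $\overline{p}'$ are both within $o(1)$ of the acceptance probability under $Q$, which proves the claim.

Substituting $\overline{p}=\overline{p}'+o(1)$ into (\ref{eq:c1}) gives $g(1-s/K)\leq1/s+o(1)$. Thus $\limsup\rho_L(W)\leq1/[s(1-s/K)]$. Taking $K\rightarrow\infty$, and then letting $s$ increase to $\psi(u)$, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{neely-renewal}
M.~J. Neely. Dynamic optimization and learning for renewal systems. {\em IEEE Transactions on Automatic Control}, vol. 58, no. 1, 2013. Section numbers refer to the extended version on arXiv, Nov. 2010.

\bibitem{wei-neely}
X.~Wei and M.~J. Neely. Online constrained optimization over time varying renewal systems: An empirical method. arXiv:1606.03463, 2016.

\bibitem{neely-fast}
M.~J. Neely. Fast learning for renewal optimization in online task scheduling. {\em Journal of Machine Learning Research}, vol. 22, 2021. arXiv:2007.09532.

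\bibitem{neely-adaptive}
M.~J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

\bibitem{neely-utility}
M.~J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297, 2026.

\bibitem{boursier}
E.~Boursier, T.~Garrec, V.~Perchet, and M.~Scarsini. Making the most of your day: Online learning for optimal allocation of time. {\em Proc. NeurIPS}, 2021. arXiv:2102.08087.

\bibitem{faw}
M.~Faw, O.~Papadigenopoulos, C.~Caramanis, and S.~Shakkottai. Learning to maximize welfare with a reusable resource. {\em Proc. ACM on Measurement and Analysis of Computing Systems}, vol. 6, no. 2, 2022.

\bibitem{kesselheim}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. {\em Proc. ACM STOC}, 2014. arXiv:1311.2578.

\bibitem{bahadur}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. {\em Annals of Mathematical Statistics}, vol. 27, no. 4, 1956.

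\bibitem{correa}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior. Prophet inequalities for independent and identically distributed random variables from an unknown distribution. {\em Mathematics of Operations Research}, vol. 47, no. 2, 2022. arXiv:1811.06114.

\bibitem{agrawal}
S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. {\em Operations Research}, vol. 62, no. 4, 2014.

\bibitem{faw-samples}
M.~Faw, S.~Singla, and Y.~Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

\bibitem{han-verdu}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. {\em IEEE Transactions on Information Theory}, vol. 39, no. 3, 1993.

\end{thebibliography}
\end{document}
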